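\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Sharp Limits on the Imprint of Learning in Fully Connected Physical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern, Liu and Balasubramanian proposed that the Hessian of a physical network can reveal whether the network was trained, and for which task. We determine how far this is possible in their fully connected linear model. We take a Gaussian initial Hessian, one isotropic random task and continuous-time learning, and let the number of nodes $N$ grow. The observer knows the whole trained Hessian, but not the initial one. (a) Detection has a sharp threshold. It occurs when the gain, the ratio of the target to the untrained response, is a specific multiple of $\sqrt N$. At smaller multiples no test is reliable. (b) We find the best possible accuracy for estimating each of the two directions that define the task. If the initial condition number is at least $17/8$, one direction is unrecoverable at every gain, however large. This is false for condition numbers up to $2$. (c) Mode alignment, reduced dimension and increased susceptibility set in at three different gains, of order $N^{1/2}$, $N^{3/4}$ and $N$. The impossibility results extend to a fixed number of tasks with fixed targets and training time.
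\end{abstract}

\maketitle

\section{Introduction}

Proteins, neural circuits and adaptive materials are usually examined after they have learned. The experimenter has the finished system and no record of its initial state or its training. It is natural to ask how much of that history can be reconstructed from the way the system responds to forces.

Stern, Liu and Balasubramanian~\cite{SLB} studied this question for linear networks trained by Equilibrium Propagation~\cite{EP}. They considered weak inputs, for which the untrained response is far below the target. Using perturbation theory and simulations, they found three effects: soft modes align with the task, the response dimension falls, and the susceptibility rises. They suggested using these effects to decide whether a network has been trained and to identify its function. Later work on resistor networks related the physical Hessian to the Hessian of the learning cost~\cite{become,imprints}. Rigorous work on physical learning has established local convergence~\cite{MLM} and conservation laws~\cite{MKM,Dangol}. To our knowledge there is no bound on what an arbitrary observer can infer about training from the physical Hessian.

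The closest such bounds concern a random matrix with a planted low-rank signal. An eigenvalue separates from the bulk only above a critical signal strength~\cite{BBP,BGN}. Below it, for Gaussian noise and an isotropic signal, no test is reliable~\cite{OMH,MRZ,PWBM}. Similar eigenvalue transitions have been located in the gradient training of neural networks~\cite{Ba,CFB,LPB,Park,RNN}. However, the absence of an outlier does not by itself rule out other tests. The bounds of Refs.~\cite{OMH,MRZ,PWBM} use a signal that is independent of the noise. In physical learning, each update is a nonlinear function of the current Hessian, and the accumulated change need not have low rank.

Here we prove matching upper and lower bounds for the fully connected model of Ref.~\cite{SLB}. We show that the birth of a soft mode is the exact threshold for detecting training. We then show that stronger training does not always expose the task. Learning softens one direction and stiffens another, and the softening reaches any target after a bounded amount of stiffening. With moderate initial disorder, the stiffened direction never leaves the bulk, and no estimator can find it. The main technical step is a bound on the likelihood ratio for the full nonlinear flow.

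Section II defines the model and its large-$N$ limit. Section III gives the results for one task, and Section IV treats several tasks. The proofs are in Appendices A--D.

\section{Learning in a fully connected network}

\subsection{Network, task and learning rule}

The network has a positive definite $N\times N$ Hessian $H$, with inverse $G$, eigenvalues $\lambda_1\le\dots\le\lambda_N$ and unit eigenvectors $\psi_n$. All entries are trainable. Initially
\begin{equation}
H_0=(1+\xi^2)I+\xi W ,
\label{eq:H0}
\end{equation}
where $0<\xi<1$ is fixed and $W$ belongs to the Gaussian orthogonal ensemble, with density proportional to $e^{-N\tr W^2/4}$. The spectrum of $H_0$ approaches the semicircle law $\mu_0$ on the \emph{band} $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\xi)^2$. We measure disorder by the condition number $\kappa=\lambda_+/\lambda_-$. In these units
\begin{equation}
\int\frac{d\mu_0}{\lambda}=1,\qquad
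\int\frac{d\mu_0}{\lambda^2}=\frac1{1-\xi^2}.
\end{equation}

A task consists of an input force $F$, a readout $A$ and a target $B>0$ for the response $r=A^TGF$. The vectors $F$ and $A$ are $\mathcal N(0,I/N)$, independent of each other and of $H_0$. Up to units, this is the node network of Ref.~\cite{SLB}, with $\kappa$ left free. The ratio of the target to the typical untrained response is the \emph{gain}
\begin{equation}
\Gamma=B\sqrt{N(1-\xi^2)} .
\end{equation}
Weak input means $\Gamma\to\infty$.

The vectors $u=(F+A)/\sqrt2$ and $v=(F-A)/\sqrt2$ are again independent and $\mathcal N(0,I/N)$. Put
\begin{equation}
S=FA^T+AF^T=uu^T-vv^T .
\end{equation}
For small nudges and learning rates, the local rule of Ref.~\cite{SLB} is the gradient flow of $(r-B)^2/2$, namely $dH/d\tau=-\frac12(B-r)GSG$. With the new clock $dt=\frac12(B-r)\,d\tau$ it becomes
\begin{equation}
\frac{dH}{dt}=-GSG,\qquad \frac{dr}{dt}=\frac12\|GSG\|_F^2 .
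\label{eq:flow}
\end{equation}
The orbit does not depend on the target. The trained Hessian $H_B$ is the point of the orbit where $r=B$, reached as $\tau\to\infty$. We set $H_B=H_0$ if $H_0$ is not positive definite or the forward orbit misses the target. For weak inputs this has vanishing probability (Lemma~\ref{lem:trained}).

Our observer knows $H_B$ exactly, and hence the result of every linear response experiment. The observer also knows $\xi$, the learning rule and the distribution of $B$, but not $H_0$, $F$ or $A$.

\subsection{Softening and stiffening at large $N$}

At large $N$ the directions $u$ and $v$ decouple, and one deterministic flow describes both. Let $J(0)$ be multiplication by $\lambda$ on $L^2(\mu_0)$, let $e$ be the constant function $1$, and solve
\begin{equation}
\frac{dJ}{dt}=-J^{-1}ee^TJ^{-1}.
\label{eq:J}
\end{equation}
Let $\mu_t$ be the spectral measure of $e$ for $J(t)$. Its moments $m_p(t)=\int\lambda^{-p}d\mu_t$ obey
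\begin{equation}
\frac{dm_p}{dt}=\sum_{i=2}^{p+1}m_i\,m_{p+3-i}.
\label{eq:moments}
\end{equation}
We will see that $u$ is distributed over the modes of $H(t)$ according to $\mu_t$, and $v$ according to $\mu_{-t}$. The limiting response is therefore
\begin{equation}
b(t)=\tfrac12\,[m_1(t)-m_1(-t)].
\end{equation}

\begin{lemma}\label{lem:limit}
The flow (\ref{eq:J}) exists for $-\infty<t<T$, with $T$ finite. It extends continuously to $T$, and $\mu_T$ has an atom at $0$. On $[0,T)$ the function $b$ increases from $0$ to $\infty$, with $b'\ge1$. There are times $t_s,t_h$, with $0<t_s<\min(T,t_h)$, such that:

(i) $\mu_t$ has no atom for $-t_h\le t\le t_s$. It has exactly one atom for $t>t_s$, below the band, and exactly one for $t<-t_h$, above the band. The rest of $\mu_t$ lies on the band.

(ii) For $-t_h<t<t_s$ we have $\mu_t=f_t\mu_0$, with $f_t(\lambda)$ positive and jointly continuous on the closed band.

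(iii) The number $B_c=b(t_s)$ satisfies
\begin{equation}
\frac{\xi(1-\xi)}{(1+\xi)^2}\le B_c\le\frac{\xi}{1-\xi^2}.
\label{eq:Bc}
\end{equation}

(iv) If $\kappa\ge17/8$ then $t_h\ge T$. If $\kappa\le2$ then $t_h<T$.
\end{lemma}

Thus a soft mode is born at time $t_s$. A stiff mode is born at time $t_h$, provided learning lasts that long. We write $w(t)$ for the mass of the atom of $\mu_t$, with $w(t)=0$ if there is none. We also write $t_B=b^{-1}(B)$ and $t_\infty=T$.

\section{Trained networks can conceal their training}

\subsection{Deciding whether a network was trained}

A test receives either $H_0$ or $H_B$ and must say which. Let $\mathcal E_N$ be the sum of its two error probabilities, minimized over all tests. Perfect detection gives $0$ and guessing gives $1$. We call $H_B$ \emph{contiguous} to $H_0$ if $\Pr(H_0\in E_N)\to0$ implies $\Pr(H_B\in E_N)\to0$ for every sequence of events $E_N$.

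\begin{theorem}\label{thm:detect}
Fix $\xi$ and let $N\to\infty$.

(a) For fixed $B>B_c$, $\mathcal E_N\to0$. Measuring $\lambda_1$ suffices.

(b) For fixed $0<B<B_c$, $H_B$ is contiguous to $H_0$. In particular $\liminf\mathcal E_N>0$.

(c) Let $B$ be drawn independently and uniformly from an interval $\mathcal B_N\subset(0,\infty)$, with $\sup\mathcal B_N\to0$ and $\sqrt N|\mathcal B_N|\to\infty$. Then $\mathcal E_N\to1$.
\end{theorem}

For example, draw the gain uniformly between $0.2N^{0.49}$ and $N^{0.49}$. The input is weak, the response is amplified by a diverging factor, and the task is learned exactly. Yet no measurement on the network does asymptotically better than a coin toss at deciding whether it was trained.

\subsection{Deciding what it was trained for}

Knowing the task requires knowing both $u$ and $v$. An estimator is any measurable map $\hat n$ from Hessians to unit vectors.

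\begin{theorem}\label{thm:recover}
Fix $\xi$. Let the targets satisfy $\sqrt NB_N\to\infty$ and $B_N\to B\in[0,\infty]$. Then
\begin{equation}
\begin{aligned}
\sup_{\hat n}\E\,[\hat n(H_{B_N})\cdot u]^2&\to w(t_B),\\
\sup_{\hat n}\E\,[\hat n(H_{B_N})\cdot v]^2&\to w(-t_B).
\end{aligned}
\label{eq:overlap}
\end{equation}
The lowest and highest eigenmodes attain these limits. The first limit is positive exactly when $B>B_c$. If $\kappa\ge17/8$, the second is zero for every $B$, including $B=\infty$. If $\kappa\le2$, the second is positive for all large enough $B$.
\end{theorem}

There is no restriction on how fast $B_N$ grows. For $\kappa\ge17/8$, at most one of the two dimensions of the task can be recovered, even with a gain exponential in $N$.

The mechanism is easiest to see for $H_0=I$ and orthonormal $u,v$. Then $u$ and $v$ are eigenmodes, with eigenvalues $(1-3t)^{1/3}$ and $(1+3t)^{1/3}$. The response diverges at $t=1/3$, when the stiff eigenvalue has reached only $2^{1/3}$. A sufficiently wide band hides a shift of this size.

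\subsection{Alignment, dimension and conductance}

Reference~\cite{SLB} measures the three effects of learning by the alignments $\rho_n=(F\cdot\psi_n)(A\cdot\psi_n)$, the effective dimension $D_{\rm eff}=(\tr G^2)^2/(3\tr G^4)$, and the effective conductance $\bar g=(\tr G^2)^{1/2}$.

\begin{theorem}\label{thm:scales}
Under the assumptions of Theorem~\ref{thm:recover}, the trained network satisfies, in probability, $\max_n\rho_n\to w(t_B)/2$ and
\begin{equation}
\frac{\tr G^p}{Nm_p(0)+[2B_N/w(T)]^p}\to1\qquad(p=2,4).
\label{eq:traces}
\end{equation}
Consequently the relative change of $D_{\rm eff}$ under training tends to zero if and only if $\Gamma=o(N^{3/4})$. That of $\bar g$ tends to zero if and only if $\Gamma=o(N)$.
\end{theorem}

For $N^{1/2}\ll\Gamma\ll N^{3/4}$, the network has an aligned soft mode while its dimension and conductance are unchanged to leading order.

\section{Training for several tasks}

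Now take $n_T$ independent tasks $(F_i,A_i,B_i)$, with associated vectors $u_i,v_i$. Follow the gradient flow of $\frac12\sum_i(r_i-B_i)^2$ for a time $\tau$. At large $N$ each task runs on its own clock,
\begin{equation}
\frac{dt_i}{d\tau}=\tfrac12\,[B_i-b(t_i)],\qquad t_i(0)=0 .
\label{eq:clocks}
\end{equation}
Since $b'\ge1$, the limiting error on task $i$ is at most $B_ie^{-\tau/2}$.

\begin{theorem}\label{thm:many}
Fix $\xi$, $n_T$, the targets $B_i>0$ and $\tau<\infty$, and let $N\to\infty$. If all $B_i\le B_c$, then $H(\tau)$ is contiguous to $H_0$. For any targets, the mean squared overlap of an estimator with $u_i$ is at most $w(t_i)+o(1)$, and with $v_i$ at most $w(-t_i)+o(1)$. In particular, no $v_i$ can be recovered if $\kappa\ge17/8$.
\end{theorem}

\section{Discussion}

In this model weak input is not enough to leave a detectable imprint. The gain must be of order $\sqrt N$. This is consistent with the simulations of Ref.~\cite{SLB}, which use $N=20$. The formula given there for the initial Hessian has $\kappa=2$, so that $0.103<B_c<0.177$ by Eq.~(\ref{eq:Bc}). The targets in its Appendix A range over $[0.2,1]$, and must be multiplied by about $4.12/\sqrt N$ to convert to our units. They all exceed $B_c$ at $N=20$, and they all lie below it for $N\ge1600$. This compares the targets with an asymptotic threshold and is not a finite-$N$ theorem.

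The same ensemble is close to the boundary for recovery. With $\kappa=2$ the stiff mode eventually appears, while a condition number larger by $6.25\%$ suppresses it at every gain. The initial eigenvalue range quoted in Ref.~\cite{SLB}, about $10$ to $27$, lies on the suppressed side. For $2<\kappa<17/8$ the exact criterion for suppression is $t_h\ge T$. We have not shown that it switches only once in this interval.

Our lower bounds rely on rotational invariance. In sparse flow and spring networks, tasks attached to particular nodes may leave local marks~\cite{imprints}, and our theorems do not apply. They also do not cover a number of tasks that grows with $N$. It would be interesting to know whether part of the task stays hidden in those settings.

\appendix

\section{The limiting flow}

This appendix proves Lemma~\ref{lem:limit}. Dots denote $d/dt$.

\emph{A conservation law.} Equation~(\ref{eq:J}) gives $d(J^2)/dt=-ee^TJ^{-1}-J^{-1}ee^T$. The compression of $J^2$ to $e^\perp$ is therefore constant, so
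\begin{equation}
\lambda_-^2|x|^2\le|Jx|^2\le\lambda_+^2|x|^2\qquad(x\perp e).
\label{eq:cons}
\end{equation}
This is an analogue of the balance laws of deep linear networks~\cite{ACH}. By Eq.~(\ref{eq:cons}), the spectral subspace of $J$ below the band contains no nonzero vector orthogonal to $e$. It has dimension at most one, and the same holds above the band. Since $J$ decreases with $t$, there is no spectrum above the band for $t\ge0$ and none below it for $t\le0$. Also $J^{-1}$ is bounded for $t\le0$, so the flow exists for all negative times.

\emph{Lifetime.} Put $\Delta=1/m_1$ and $\chi=m_2/m_1^2\ge1$. Their initial values are $1$ and $\chi_0=1/(1-\xi^2)$. From Eq.~(\ref{eq:moments}) and Cauchy--Schwarz,
\begin{equation}
\dot\Delta=-\frac{\chi^2}{\Delta^2},\qquad
\frac{\dot\chi}{\chi}=2\Big(m_3-\frac{m_2^2}{m_1}\Big)\ge0 .
\label{eq:Delta}
\end{equation}
Integrating $d\Delta^3/dt=-3\chi^2$ in both directions gives
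\begin{equation}
T\le\frac{(1-\xi^2)^2}{3},\qquad
\Delta(-t)\le2^{1/3}\quad(0\le t\le T).
\label{eq:Tup}
\end{equation}

Let $D$ be the compression of $J$ to $e^\perp$, let $c$ be the component of $Je$ in $e^\perp$, and put $y=D^{-1}c$. Block inversion gives
\begin{equation}
J^{-1}=m_1(e-y)(e-y)^T+(0\oplus D^{-1}).
\label{eq:block}
\end{equation}
Hence $\chi=1+|y|^2$ and $m_3-m_2^2/m_1=m_1^2\,y^TD^{-1}y$. The compression of $J^2$ is $D(I+yy^T)D\preceq\chi D^2$. Equation~(\ref{eq:cons}) then gives $\|D^{-1}\|\le\sqrt\chi/\lambda_-$. Inserting this in Eq.~(\ref{eq:Delta}) yields $-d\chi/d\Delta\le2(\chi-1)/\lambda_-$. So for $t\ge0$,
\begin{equation}
\chi-1\le(\chi_0-1)\,e^{2(1-\Delta)/\lambda_-}.
\label{eq:chi}
\end{equation}
By Eqs.~(\ref{eq:block}) and (\ref{eq:chi}), $J^{-1}$ stays bounded unless $\Delta\to0$. Therefore $\Delta\to0$ and $b\to\infty$ as $t\to T$, and
\begin{equation}
T=\int_0^1\Delta^2\chi^{-2}\,d\Delta .
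\label{eq:T}
\end{equation}
Since $\|\dot J\|=m_2\le-\dot\Delta$, the norm limit $J(T)$ exists. It is not invertible. By Eq.~(\ref{eq:cons}), $0$ is a simple isolated eigenvalue of $J(T)$ and $w(T)>0$.

All time derivatives of the moments are positive by Eq.~(\ref{eq:moments}). Thus $m_2^2$ is convex, and
\begin{equation}
b'(t)=\tfrac12[m_2(t)^2+m_2(-t)^2]\ge\chi_0^2\ge1 .
\label{eq:bprime}
\end{equation}

\emph{Spectral measure.} Let $m(z,t)=\int(\lambda-z)^{-1}d\mu_t$. The resolvent identity gives the Riccati equation
\begin{equation}
\dot m=(m-m_1)^2/z^2 .
\label{eq:riccati}
\end{equation}
Hence $m=p/q$ in the upper half plane, where
\begin{equation}
\frac{d}{dt}\begin{pmatrix}p\\q\end{pmatrix}
=\frac1{z^2}\begin{pmatrix}-m_1&m_1^2\\-1&m_1\end{pmatrix}
\begin{pmatrix}p\\q\end{pmatrix}
\label{eq:linear}
\end{equation}
and $(p,q)=(m(z,0),1)$ at $t=0$. The coefficients are integrable up to $T$, since $m_1^2\le-\dot\Delta$. The fundamental matrix has determinant one, is analytic for $z\ne0$, and is real for real $z$. So $p$ and $q$ extend continuously to real $z\neq0$ and never vanish together. Moreover $q=\gamma_1m(z,0)+\gamma_2$, where $\gamma_1,\gamma_2$ are analytic, real on the real axis, and not both zero.

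Inside the band $\operatorname{Im}m(\lambda,0)>0$. There $q\ne0$ and $\operatorname{Im}m(\lambda,t)=\operatorname{Im}m(\lambda,0)/|q|^2$, so
\begin{equation}
d\mu_t=|q(\lambda,t)|^{-2}d\mu_0\qquad(\lambda_-<\lambda<\lambda_+).
\label{eq:density}
\end{equation}
At the edges, $m(\lambda_\pm,0)=\mp1/\xi$, and $m(z,0)$ has a square-root singularity. If $q$ vanishes at an edge, then $\gamma_1\ne0$ there and $|q|$ is of order $|z-\lambda_\pm|^{1/2}$. In either case $\mu_t$ has no atom at the edge. Outside the band, the nonzero eigenvalues of $J$ are exactly the real zeros of $q$, and each is an atom.

Let $t_s$ be the infimum of the times at which $J$ has an eigenvalue below the band. By continuity $t_s<T$. By monotonicity the eigenvalue exists for all $t>t_s$, and it tends to $\lambda_-$ as $t\downarrow t_s$. So $q(\lambda_-,t_s)=0$, which forces $t_s>0$.

Suppose $q(\lambda_-,t)=0$ at some $t<t_s$. There $\dot q=-p/\lambda_-^2\ne0$, so $q$ changes sign in time. By continuity $q(z,t')=0$ for some $z<\lambda_-$ near the edge and some $t'<t_s$, a contradiction. Thus $q(\lambda_-,t)\ne0$ for $t<t_s$.

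Define $t_h$ in the same way, using eigenvalues of $J(-t)$ above the band. Then $q(\lambda_+,t)\ne0$ for $t>-t_h$, and $q(\lambda_+,-t_h)=0$ if $t_h$ is finite. Together with Eq.~(\ref{eq:density}), this proves (i) and (ii).

\emph{The soft threshold.} On $[0,t_s)$ let $Y=1/m(\lambda_-,t)$. Then $0<Y<\Delta\le1$. By Eq.~(\ref{eq:riccati}), $Y$ falls from $\xi$ to $0$ according to
\begin{equation}
\dot Y=-(1-Y/\Delta)^2/\lambda_-^2 .
\end{equation}
Hence $t_s\ge\lambda_-^2\int_0^\xi(1-Y)^{-2}dY=\xi(1-\xi)^3$. With Eq.~(\ref{eq:bprime}), this gives the lower bound in (iii).

The functions $1/\lambda$ and $\lambda/(\lambda-\lambda_-)$ both decrease on the band. They are therefore positively correlated under the probability measure $d\mu_t/(m_1\lambda)$, which says that
\begin{equation}
\frac{1-Y/\Delta}{\lambda_-}
=\frac{\int\lambda^{-1}(\lambda-\lambda_-)^{-1}d\mu_t}{\int(\lambda-\lambda_-)^{-1}d\mu_t}
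\ge\frac{m_2}{m_1}.
\end{equation}
So $-\dot Y\ge-\dot\Delta\ge1$. This gives $t_s\le\xi$ and $\Delta(t_s)\ge1-\xi$. By Eq.~(\ref{eq:Delta}), $\Delta$ is concave, so $\Delta(-t_s)\le1+\xi$. The upper bound in (iii) follows.

\emph{The stiff threshold.} On $[0,t_h)$ let $Z=-1/m(\lambda_+,-t)>0$. It starts at $\xi$ and obeys
\begin{equation}
\dot Z=-[1+Z/\Delta(-t)]^2/\lambda_+^2 .
\label{eq:Z}
\end{equation}
Thus $t_h$ is finite, and $Z\to0$ as $t\to t_h$. Since $\Delta(-t)\ge1$,
\begin{equation}
t_h\ge\lambda_+^2\int_0^\xi\frac{dZ}{(1+Z)^2}=\xi(1+\xi)^3>t_s .
\end{equation}
By Eq.~(\ref{eq:Tup}), $t_h\ge T$ whenever $3\xi(1+\xi)\ge(1-\xi)^2$. This condition is equivalent to $\kappa-\sqrt\kappa\ge2/3$. It holds for $\kappa\ge17/8$, because $17/8-2/3=35/24$ and $(35/24)^2>17/8$.

Now let $\kappa\le2$. Then $\xi\le3-2\sqrt2<0.172$, so $2/\lambda_-<3$ and $\chi_0-1<0.0305$. Also
\[
\int_0^13\Delta^2e^{3(1-\Delta)}d\Delta=\frac{2e^3-17}{9}<2.58 .
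\]
Equations~(\ref{eq:chi}) and (\ref{eq:T}) and Jensen's inequality give
\[
T\ge\tfrac13(1+0.0305\times2.58)^{-2}>0.286 .
\]
If $t_h\ge T$, then Eqs.~(\ref{eq:Tup}) and (\ref{eq:Z}) would give
\[
T\le\int_0^\xi\frac{\lambda_+^2\,dZ}{(1+2^{-1/3}Z)^2}
=\frac{\xi(1+\xi)^4}{1+2^{-1/3}\xi}<0.286 .
\]
This contradiction proves (iv).\done

\section{Large networks follow the limiting flow}

We use two standard facts about $H_0$. Its extreme eigenvalues converge in probability to $\lambda_\pm$~\cite{AGZ}. Also, for Lipschitz $g$ with $g'$ supported in a fixed compact interval,
\begin{equation}
\E\Big|\tr g(H_0)-N\!\int\! g\,d\mu_0\Big|\le C\operatorname{Lip}(g).
\label{eq:GOE}
\end{equation}
Here the variance is bounded by the Gaussian Poincar\'e inequality. The mean is bounded because the expected spectral distribution function is uniformly within $C/N$ of the semicircle distribution function~\cite{TTK}. We also use Lidskii's inequality $\sum_n|\lambda_n(H)-\lambda_n(H')|\le\|H-H'\|_1$, where $\|\cdot\|_1$ is the trace norm. The symbol $O_P$ denotes a bound in probability.

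\emph{A general flow.} To treat one and several tasks together, fix $k$. Let $X$ be an $N\times k$ matrix of independent $\mathcal N(0,1/N)$ entries, independent of $H_0$. Consider
\begin{equation}
\frac{dH}{ds}=V(H)=-GX\,\Sigma(X^TGX)\,X^TG ,
\label{eq:general}
\end{equation}
where $\Sigma$ is a smooth map on symmetric $k\times k$ matrices. Put
\[
x_n=X^T\psi_n,\qquad \nu^N=\sum_nx_nx_n^T\delta_{\lambda_n},
\]
and $M_j=X^TG^{j+1}X=\int\lambda^{-j-1}d\nu^N$ for $j\ge0$. Differentiation gives
\begin{align}
\frac{dM_j}{ds}&=\sum_{i=0}^jM_{i+1}\Sigma(M_0)M_{j-i+1},
\label{eq:hier}\\
\frac{d}{ds}\tr g(H)&=-\tr\Big[\Sigma(M_0)\int\frac{g'(\lambda)}{\lambda^2}\,d\nu^N\Big].
\label{eq:count}
\end{align}

A \emph{reference solution} is a weakly continuous family of positive matrix measures $\nu_s$, $0\le s\le s_*$, with three properties. It starts at $\nu_0=I\mu_0$. Its supports lie in a fixed compact subset of $(0,\infty)$. Its moments $M^*(s)$ solve Eq.~(\ref{eq:hier}).

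For one task, take $X=(u,v)$, $\Sigma=\operatorname{diag}(1,-1)$ and $s=t$. By Eq.~(\ref{eq:moments}), $\nu_s=\operatorname{diag}(\mu_s,\mu_{-s})$ is a reference solution for any $s_*<T$.

Choose $a>0$ so that the supports lie in $[4a,\infty)$. Work in the Banach space of sequences with norm $\|M\|=\sum_ja^j\|M_j\|$. The shift and the convolution product are bounded in this norm. So Eq.~(\ref{eq:hier}) is a smooth differential equation that does not involve $N$. Its vector field and derivatives are bounded on bounded sets.

\begin{lemma}\label{lem:stable}
Fix $K$. Suppose that at some $s_0\in[0,s_*]$ the spectrum of $H$ lies in $[3a,\lambda_++1]$ and $\|M-M^*(s_0)\|\le K/\sqrt N$. For large $N$, the solution of Eq.~(\ref{eq:general}) exists on $[0,s_*]$ and satisfies $H\succeq2aI$. Moreover,
\[
\|M(s)-M^*(s)\|=O(N^{-1/2}),\qquad \|V\|_1=O(1),
\]
and $\nu^N_s\to\nu_s$ weakly. These estimates are uniform in $s$, $s_0$ and the data.
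\end{lemma}

\emph{Proof.} Work on the largest interval around $s_0$ on which $H\succ\frac32aI$. There $M$ solves the Banach space equation, and Gr\"onwall's inequality gives the first estimate. Next, $\|V\|_1\le\|\Sigma\|\tr M_1$, which also bounds the spectrum from above. Weak convergence follows, because the powers $\lambda^{-j-1}$ span a dense set of continuous functions on a compact interval in $(0,\infty)$.

Apply Eq.~(\ref{eq:count}) to a smooth $g\ge0$ that equals $1$ below $2a$ and $0$ above $3a$. Since $g'$ vanishes on the support of $\nu_s$, we get $\tr g(H(s))=o(1)$. No eigenvalue reaches $2a$, so the interval is all of $[0,s_*]$.\done

\begin{lemma}\label{lem:conc}
Let $U\subset[3a,\infty)$ be a compact interval with the band in its interior. Let $H$ have the law of $H_0$. When its spectrum lies in $U$, draw independent $x_n\sim\mathcal N(0,f(\lambda_n)/N)$, where the matrix function $f$ is bounded and Lipschitz on $U$. Then $M$ is within $O_P(N^{-1/2})$ of the moment sequence of $f\mu_0$. The estimate depends on $f$ only through these two bounds.
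\end{lemma}

\emph{Proof.} Given $H$, each entry of $M_j$ has standard deviation at most $C(3a)^{-j}/\sqrt N$. The conditional mean of $M_j$ is $N^{-1}\sum_n\lambda_n^{-j-1}f(\lambda_n)$. By Eq.~(\ref{eq:GOE}), its expected distance from the corresponding moment is at most $C(j+1)(3a)^{-j}/N$. Multiply by $a^j$ and sum.\done

Taking $f=I$ shows that Lemma~\ref{lem:stable} applies to our random initial data, with probability arbitrarily close to one when $K$ is large. Equation~(\ref{eq:GOE}) and Lidskii's inequality then give
\begin{equation}
\tr g(H(s))-N\!\int\! g\,d\mu_0=O_P(\operatorname{Lip}g),
\label{eq:LSS}
\end{equation}
uniformly in $s$.

\begin{lemma}\label{lem:trained}
Under the assumptions of Theorem~\ref{thm:recover}, the target is reached with probability tending to one. The following limits hold in probability for $H_{B_N}$. The empirical eigenvalue distribution tends to $\mu_0$, with $\lambda_2\to\lambda_-$ and $\lambda_{N-1}\to\lambda_+$. The spectral measures of $u$ and $v$ tend to $\mu_{t_B}$ and $\mu_{-t_B}$. The eigenvalues $\lambda_1$ and $\lambda_N$ tend to the respective atoms, or to the band edges when there is no atom.
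\end{lemma}

\emph{Proof.} First let $B<\infty$, and take $t_B<s_*<T$. We have $r(0)=O_P(N^{-1/2})$, so $r(0)<B_N$ with high probability. Lemma~\ref{lem:stable} gives $r\to b$ uniformly. The stopping time therefore tends to $t_B$, and the spectral measures converge. Equation~(\ref{eq:LSS}) gives the empirical distribution.

By first-order perturbation theory, an atom of $\mu_t$ at $\lambda$ has velocity exactly $-w(t)/\lambda^2$. Integrate Eq.~(\ref{eq:count}) for a smooth $g$ that vanishes near the band. It follows that $\tr g(H_{B_N})$ tends to the sum of $g$ over the atoms of $\mu_{t_B}$ and $\mu_{-t_B}$. So each atom attracts exactly one eigenvalue, and there are no other outliers.

Now let $B=\infty$. We need an estimate that is uniform in the gain. By Cauchy--Schwarz,
\[
\|GSG\|_F^2\ge2|GF|^2|GA|^2\ge\frac{2r^4}{|F|^2|A|^2}.
\]
For $r>0$, Eq.~(\ref{eq:flow}) therefore gives
\begin{equation}
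\frac{dr}{dt}\ge\frac{r^4}{|F|^2|A|^2},\qquad
\Big\|\frac{dH}{dr}\Big\|_F\le\frac{\sqrt2\,|F||A|}{r^2}.
\label{eq:length}
\end{equation}
Fix $t\in(t_s,T)$. With high probability $r(t)\ge b(t)/2$ and $|F||A|\le2$. The entire orbit after time $t$ then has length at most $6/b(t)$.

At time $t$ we have $\lambda_2\to\lambda_-$ and
\[
\rho_1=\tfrac12[(u\cdot\psi_1)^2-(v\cdot\psi_1)^2]\to w(t)/2 .
\]
As $t\to T$, the limit of $\lambda_1$ tends to $0$, $w(t)\to w(T)>0$, and $6/b(t)\to0$. Take $t$ close enough to $T$. Stability of an isolated eigenvector then gives $\lambda_2\ge\lambda_-/2$ and $\rho_1\ge w(T)/4$ on the rest of the orbit. There
\begin{equation}
r=\rho_1/\lambda_1+O(1).
\label{eq:rlam}
\end{equation}
By Eq.~(\ref{eq:length}) the orbit ends in finite time and converges. Its limit must be singular, so $r\to\infty$ and every larger target is reached.

Thus $\|H_{B_N}-H(t)\|_F\le6/b(t)$ with high probability. Let $N\to\infty$ and then $t\to T$. Norm continuity of $J$ gives all the stated limits.\done

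\section{The likelihood of a trained network}

\begin{lemma}\label{lem:LR}
Suppose the reference solution is $\nu_s=f_s\mu_0$, with $f_s(\lambda)$ jointly continuous and positive definite on $[0,s_*]\times[\lambda_-,\lambda_+]$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that
\begin{equation}
\Pr(H(s)\in E)\le\epsilon+\frac{e^{C_\epsilon s}}{1-\epsilon}\Pr(H_0\in E)
\label{eq:LR}
\end{equation}
for all large $N$, all $s\le s_*$ and all events $E$.
\end{lemma}

The proof compares the trained pair $(H,X)$ with a second experiment. In that experiment $H$ is left untrained, and the task vectors are drawn afterwards with a variance that depends on the mode.

\emph{Proof.} Let $P$ be the law of $(H_0,X)$. Let $Q_s$ be the law of $(H(s),X)$, restricted to the event that the flow exists. Let $U\subset[3a,\lambda_++1]$ be a compact interval with the band in its interior. Functions on $U$ are extended by constants when we apply Eq.~(\ref{eq:LSS}). Define $\mathcal T_K$ by the conditions
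\[
\operatorname{spec}H\subset U,\quad
\|M-M^*(s)\|\le\frac K{\sqrt N},\quad
|\tr G-N|\le K .
\]
For large $K$ and $N$, $Q_s(\mathcal T_K)$ is arbitrarily close to one, uniformly in $s$. The three conditions follow from Eq.~(\ref{eq:count}), Lemma~\ref{lem:stable} and Eq.~(\ref{eq:LSS}), respectively. Error terms on $\mathcal T_K$ may depend on $K$.

\emph{Step 1: the density is nearly Gaussian in $X$.} By Lemma~\ref{lem:stable}, every point of $\mathcal T_K$ flows back to time zero. Let $p_0$ be the density of $H_0$. Liouville's formula, at fixed $X$, gives
\[
\log\frac{dQ_s}{dP}=-\int_0^s\big[\operatorname{div}V+\langle\nabla\log p_0,V\rangle\big]\,ds'
\]
along this trajectory. Since $\nabla\log p_0=-N[H-(1+\xi^2)I]/(2\xi^2)$,
\[
\langle\nabla\log p_0,V\rangle
=\frac N{2\xi^2}\tr\Sigma[M_0-(1+\xi^2)M_1].
\]
For symmetric $Y,Z$, the map $\delta\mapsto Y\delta Z+Z\delta Y$ on symmetric matrices has trace $\tr Y\tr Z+\tr YZ$. Differentiating the two outer factors of $G$ in $V$ therefore contributes $\tr G\,\tr\Sigma M_1+\tr\Sigma M_2$ to the divergence. Differentiating $\Sigma$ contributes the trace of $\delta\mapsto M_1\Sigma'[\delta]M_1$ on symmetric $k\times k$ matrices, which is $O(1)$.

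We have $d\tr G/ds=\tr\Sigma M_3=O(1)$, so $\tr G=N+O(1)$ along the trajectory. Hence on $\mathcal T_K$,
\begin{equation}
\begin{aligned}
\log\frac{dQ_s}{dP}&=N\Psi_s(M)+O(s),\\
\Psi_s(M)&=\frac1{2\xi^2}\int_0^s\tr\Sigma[(1-\xi^2)M_1-M_0]\,ds' .
\end{aligned}
\end{equation}
The integral follows the solution of Eq.~(\ref{eq:hier}) that ends at $M$ at time $s$.

The functional $\Psi_s$ does not depend on $N$. By smooth dependence on initial data, its first two derivatives are $O(s)$ on a ball of fixed radius around $M^*(s)$. Its derivative at $M^*(s)$ has the form $M\mapsto\sum_j\tr\phi_jM_j$, with symmetric matrices $\|\phi_j\|\le Csa^j$. This linear form equals $\sum_nx_n^T\phi(\lambda_n)x_n$, where $\phi(\lambda)=\sum_j\phi_j\lambda^{-j-1}$. Both $\phi$ and $\phi'$ are $O(s)$ on $U$. On $\mathcal T_K$, the Taylor remainder of $N\Psi_s$ is $O(sK^2)$.

Under $P$, the $x_n$ are independent $\mathcal N(0,I/N)$ given $H$. Put $\Theta=I-2\phi$. On $\mathcal T_K$ we obtain
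\begin{equation}
dQ_s=c_N\,e^{-\frac N2\sum_nx_n^T\Theta(\lambda_n)x_n+O(s)}\,dx\,p_0(H)\,dH .
\label{eq:gauss}
\end{equation}
The constant $c_N$ depends on $s$, but not on $K$, $H$ or $x$.

\emph{Step 2: $\Theta=f_s^{-1}$ on the band.} Fix $s$ and a Lipschitz $k\times k$ matrix function $h$ on $U$. Add to $\mathcal T_K$ the condition
\[
\Big|\sum_n\tr h(\lambda_n)-N\int\tr h\,d\mu_0\Big|\le K .
\]
For large $K$ the resulting set has $Q_s$-measure at least $1/2$, by Eq.~(\ref{eq:LSS}). Keeping $H$ fixed, apply the injective map
\[
x_n\mapsto[I+N^{-1/2}h(\lambda_n)]\,x_n .
\]
The sum $\sum_n|x_n|^2$ is bounded on $\mathcal T_K$, so the image lies in $\mathcal T_{K'}$ for some fixed $K'$. The logarithm of the Jacobian is $\sqrt N\int\tr h\,d\mu_0+O(1)$. Since $\nu^N\to f_s\mu_0$ uniformly on $\mathcal T_K$, the exponent in Eq.~(\ref{eq:gauss}) changes by $-\sqrt N\int\tr(\Theta hf_s)\,d\mu_0+o(\sqrt N)$. The image has measure at most one, so
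\[
1\ge\tfrac12\exp\Big\{\sqrt N\Big[\int\tr h(I-f_s\Theta)\,d\mu_0+o(1)\Big]\Big\}.
\]
The integral is thus nonpositive for every $h$. Replacing $h$ by $-h$ shows that it vanishes. By continuity, $f_s\Theta=I$ on the band. The idea of obtaining a deterministic spectral identity from two descriptions of one random ensemble is also behind the sum rules of Ref.~\cite{GNR}.

\emph{Step 3: comparison.} By Step 2 and the uniform Lipschitz bound on $\Theta$, we can shrink $U$ so that $\Theta$ is positive definite on it, uniformly in $s$. Define a measure $R_s$ as follows. Draw $H$ from the untrained law, restricted to $\operatorname{spec}H\subset U$. Then draw independent $x_n\sim\mathcal N(0,\Theta(\lambda_n)^{-1}/N)$.

Let $\ell=\log\det\Theta$ and $L=\sum_n\ell(\lambda_n)-N\int\ell\,d\mu_0$. By Eq.~(\ref{eq:gauss}),
\[
\frac{dQ_s}{dR_s}=c_N'\,e^{-L/2+O(s)}\quad\text{on }\mathcal T_K .
\]
We have $\operatorname{Lip}\ell=O(s)$. So $L=O_P(s)$ under both measures, by Eqs.~(\ref{eq:GOE}) and (\ref{eq:LSS}). Lemma~\ref{lem:conc} and Step 2 show that $M-M^*(s)=O_P(N^{-1/2})$ under $R_s$. For large $K$, the set $\mathcal T'=\mathcal T_K\cap\{|L|\le Ks\}$ therefore has measure at least $1-\epsilon$ under both $Q_s$ and $R_s$.

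On $\mathcal T'$ the density ratio lies between $c_N'e^{-Cs}$ and $c_N'e^{Cs}$. From $Q_s(\mathcal T')\le1$ we get $c_N'\le e^{Cs}/(1-\epsilon)$. Hence
\[
Q_s(H\in E)\le\epsilon+\frac{e^{2Cs}}{1-\epsilon}\,R_s(H\in E).
\]
Finally, $R_s(H\in E)\le\Pr(H_0\in E)$.\done

\section{Proofs of the theorems}

\emph{Theorem~\ref{thm:detect}.} Part (a) follows from Lemma~\ref{lem:trained}, since $\lambda_1$ converges to a point below $\lambda_-$. For (b) and (c), note that Lemma~\ref{lem:LR} applies for every $s_*<t_s$, by Lemma~\ref{lem:limit}(ii) and $t_s<t_h$. It remains to pass from a fixed time to the random time at which the target is met.

For (b), take $t_B<s_*<t_s$. Write $F=\eta\hat F$ with $|\hat F|=1$. The length $\eta$ is independent of $\omega=(H_0,\hat F,A)$. The density of $\sqrt N(\eta-1)$ converges locally uniformly to a Gaussian density. Let $\hat H$ and $\hat r$ be the orbit and response with input $\hat F$. Then
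\[
\begin{aligned}
H_B&=\hat H(\theta_1),&\theta_1&=\hat r^{-1}(B/\eta),\\
H(t_B)&=\hat H(\theta_2),&\theta_2&=\eta\,t_B .
\end{aligned}
\]
Rescaling $F$ changes the initial moments by $O_P(N^{-1/2})$, so Lemma~\ref{lem:stable} applies to $\hat H$. Outside a set of $\omega$ of probability $\epsilon$, we have $\hat r-b=O(N^{-1/2})$ in $C^1[0,s_*]$.

Condition on such an $\omega$. Outside a further event of probability $\epsilon$, the variable $\sqrt N(\theta_1-t_B)$ lies in a fixed compact interval and has bounded density. The density of $\sqrt N(\theta_2-t_B)$ is bounded below on that interval. Therefore
\[
\Pr(H_B\in E)\le2\epsilon+C'_\epsilon\Pr(H(t_B)\in E).
\]
By Lemma~\ref{lem:LR}, $H(t_B)$ is contiguous to $H_0$. Hence so is $H_B$. A subsequence of tests with both errors tending to zero would contradict this.

For (c), fix $0<s_*<t_s$ and condition on $(H_0,F,A)$. The stopping time has density $r'(t)\mathbf 1\{r(t)\in\mathcal B_N\}/|\mathcal B_N|$ on $(0,s_*)$. We have $r-b=O_P(N^{-1/2})$ in $C^1$, and $b'\ge1$. So the $L^1$ distance from this density to the deterministic density
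\[
\pi_N(t)=b'(t)\,\mathbf 1\{b(t)\in\mathcal B_N\}/|\mathcal B_N|
\]
is $O_P(N^{-1/2}/|\mathcal B_N|)$, which tends to zero. Up to $o(1)$ in total variation, $H_B$ is thus $H(t)$ at an independent time drawn from $\pi_N$. This time is at most $\sup\mathcal B_N=o(1)$. Average Eq.~(\ref{eq:LR}) over it, and let $N\to\infty$ and then $\epsilon\to0$. We get $\sup_E[\Pr(H_B\in E)-\Pr(H_0\in E)]\to0$, which means $\mathcal E_N\to1$.\done

\emph{Theorem~\ref{thm:recover}.} Write $H=H_{B_N}$. For every orthogonal $O$, the triples $(H,u,v)$ and $(OHO^T,Ou,Ov)$ have the same law. By averaging over $O$, we can choose $\Omega(H)=\E[vv^T\mid H]$ so that $\Omega(OHO^T)=O\Omega(H)O^T$. Then $\Omega(H)$ commutes with every orthogonal matrix that commutes with $H$. It is therefore a nonnegative combination of the eigenspace projectors $\Pi_\lambda$ of $H$. For every estimator,
\[
\E(\hat n\cdot v)^2\le\E\|\Omega\|\le\E\max_\lambda\tr\Pi_\lambda\Omega\le\E\max_\lambda|\Pi_\lambda v|^2 .
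\]
The last maximum is the largest atom of the spectral measure of $v$. This quantity is upper semicontinuous under weak convergence. It is also bounded by $|v|^2$, which is uniformly integrable. By Lemma~\ref{lem:trained}, the right side is at most $w(-t_B)+o(1)$.

If $w(-t_B)>0$, the same lemma gives $(\psi_N\cdot v)^2\to w(-t_B)$, so the bound is attained. The argument for $u$ is identical, with $\psi_1$ in place of $\psi_N$. The remaining claims follow from Lemma~\ref{lem:limit}(i) and (iv), because $t_B\le T$.\done

\emph{Theorem~\ref{thm:scales}.} We have $2\rho_n=(u\cdot\psi_n)^2-(v\cdot\psi_n)^2$ and $\sum_n\rho_n=F\cdot A\to0$. The limit of $\max_n\rho_n$ then follows from Lemma~\ref{lem:trained}. That lemma also gives $\sum_{n\ge2}\lambda_n^{-p}=Nm_p(0)[1+o_P(1)]$. If $B<\infty$, both $\lambda_1^{-p}$ and $B_N^p$ are negligible compared with $N$. If $B=\infty$, Eq.~(\ref{eq:rlam}) gives $\lambda_1^{-1}=[2B_N/w(T)][1+o_P(1)]$. This proves Eq.~(\ref{eq:traces}).

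Put $\beta=2B_N/w(T)$. Up to factors $1+o_P(1)$, training multiplies $\bar g^2$ and $D_{\rm eff}$ by
\[
1+\frac{\beta^2}{Nm_2(0)}
\qquad\text{and}\qquad
\frac{[1+\beta^2/(Nm_2(0))]^2}{1+\beta^4/(Nm_4(0))} .
\]
These tend to one exactly when $\beta=o(N^{1/2})$ and $\beta=o(N^{1/4})$, respectively. The gain is a constant times $\beta\sqrt N$.\done

\emph{Theorem~\ref{thm:many}.} The gradient flow is Eq.~(\ref{eq:general}) with $s=\tau$, $X=(u_1,v_1,\dots,u_{n_T},v_{n_T})$ and
\[
\Sigma=\bigoplus_i\tfrac12(B_i-r_i)\operatorname{diag}(1,-1).
\]
Here $r_i=(u_i^TGu_i-v_i^TGv_i)/2$ is linear in $M_0$. By Eqs.~(\ref{eq:moments}) and (\ref{eq:clocks}), $\bigoplus_i\operatorname{diag}(\mu_{t_i},\mu_{-t_i})$ is a reference solution, with $t_i<t_{B_i}<T$. By Lemma~\ref{lem:stable} the flow exists with high probability. On the exceptional event we again set $H(\tau)=H_0$.

If all $B_i\le B_c$, then all $t_i<t_s$, and Lemma~\ref{lem:LR} gives contiguity. For any targets, the spectral measures of $u_i$ and $v_i$ tend to $\mu_{t_i}$ and $\mu_{-t_i}$. The invariance argument used for Theorem~\ref{thm:recover} then gives the overlap bounds.\done

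\end{document}
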